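# Worst-Case Conservatism of Constant-Multiplier LMI Conditions for Parameter Dependent Robust Invariant Sets of LPV Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how conservative the *Linear Matrix Inequality* (LMI) conditions of Gupta, Mejari, Falcone and Piga are when the number of facets is unrestricted. These conditions compute parameter-dependent *Robust Control Invariant* (RCI) polytopes for *Linear Parameter-Varying* (LPV) systems, using S-procedure multipliers that do not depend on the parameter. We show that every solution yields a common quadratic Lyapunov function. We then find the worst ratio between the best certifiable contraction rate and the best quadratic one, over plants with $n\ge2$ states and any number of vertices. For a constant input matrix, the ratio is exactly $n^{1/2}$ with parameter-independent sets, and exactly $n^{1/4}$ with parameter-dependent sets and pointwise conditions. Under Pólya's relaxation of order $d$, it is $\Theta(n^{1/4}+(n/(d+2))^{1/3})$ for the best linearization point, but $\Theta(n^{1/4}+n^{1/2}/(d+2))$ when the conditions are linearized at the solution itself. If the input matrix is scheduled, the pointwise ratio returns to $n^{1/2}$. The results concern feasibility for small disturbances, not the volume of the sets.

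## 1 Introduction

An RCI set is a region in which admissible inputs can hold the state forever, whatever the disturbance. Polytopes are attractive candidates because, given enough facets, they certify the stability of any exponentially stable polytopic system, which ellipsoids cannot do (Blanchini & Miani 2015). Several LMI methods therefore compute polytopes whose complexity is chosen by the user (Liu et al. 2019, Gupta et al. 2021).

For LPV systems, Gupta et al. (2023) let both the facets and the feedback gain depend on the scheduling parameter. They call these objects parameter-dependent RCI (PD-RCI) sets and parameter-dependent control laws (PDCLs). Their S-procedure multipliers remain constant. They propose to reduce conservatism by adding facets, raising the order of Pólya's relaxation, and updating a linearization point. This raises a question: *how much conservatism is left once these three remedies are exhausted, and how much of it is removed by letting the set depend on the parameter?*

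Later work changed the formulation. Mejari et al. (2023) use fixed sets with vertex-indexed multipliers. Mulagaleti et al. (2023) use fixed normals and vertex control laws, and compare the methods on examples. The closest quantitative results bound the loss of quadratic Lyapunov functions against the true decay rate. That loss is at most $n^{1/2}$ for one quadratic (Ando & Shih 1998, Blondel et al. 2005) and $n^{1/4}$ for suitable families of quadratics (Ahmadi et al. 2014). We know of no earlier lower bound on the loss of the polytopic conditions against a single quadratic that holds for every number of facets.

This paper gives two answers:

- *Feasibility:* the conditions are feasible only for quadratically stabilizable plants, whatever the complexity, order and linearization point.
- *Loss:* the worst ratio of the certifiable rate to the quadratic rate is as follows. Here $n\ge2$, the number of vertices is unrestricted, $D=d+2$, and the constants in $\Theta$ are absolute.

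| Sets and conditions | Input matrix | Worst-case loss |
|---|---|---|
| Parameter-independent sets, any order | constant | exactly $n^{1/2}$ |
| PD sets, order $d$, linearized at the solution | constant | $\Theta(n^{1/4}+n^{1/2}/D)$ |
| PD sets, order $d$, best linearization point | constant | $\Theta(n^{1/4}+(n/D)^{1/3})$ |
| PD sets, pointwise conditions | constant | exactly $n^{1/4}$ |
| PD sets, pointwise conditions | scheduled | exactly $n^{1/2}$ |

Thus, for a constant input matrix, parameter dependence takes the square root of the worst-case loss. To obtain this benefit up to a constant factor, a Pólya order proportional to $n^{1/4}$ is necessary and sufficient. At a fixed order, linearizing at the solution can be worse than linearizing elsewhere by a factor that grows with $n$.

Section 2 collects auxiliary facts and Section 3 states the problems. Section 4 characterizes feasibility. Upper bounds are derived in Section 5 and matching lower bounds in Section 6. Section 7 contains two examples.

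**Notation:** $I$ is the identity, $e_i$ is its $i$-th column, and $\mathbf 1$ is a vector of ones. We write $\mathsf{He}(X)=X+X^T$, and $*$ marks blocks given by symmetry. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The set of positive definite diagonal matrices is $\mathbb D_+$. The symbol $\mathbb E_k$ denotes a uniform average over $k$.

## 2 Preliminaries

We use three standard facts. Let $\Xi$ be the unit simplex in $\mathbb R^{N_\xi}$. For matrices $F^{k,l}$, a tuple $\mathbf k=(k_1,\dots,k_D)$ of vertex indices and $\xi\in\Xi$, put

$$
\langle F\rangle_{\mathbf k}=\frac1{D(D-1)}\sum_{a\ne b}F^{k_a,k_b},\qquad 
\langle F\rangle_\xi=\sum_{k,l}\xi_k\xi_lF^{k,l}. \tag{1}
$$

We call these the *averages of order* $d=D-2$ and *of order* $\infty$, respectively. The same notation applies when $F$ depends on only one index.

**Lemma 1 (Pólya coefficients).** The coefficients of $(\sum_k\xi_k)^d\langle F\rangle_\xi$ are positive multiples of the averages of order $d$. Every average of higher order, including $\infty$, is a convex combination of averages of order $d$.

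Indeed, the polynomial equals $\sum_{\mathbf k}\xi_{k_1}\cdots\xi_{k_D}\langle F\rangle_{\mathbf k}$, and the average over a longer tuple is the mean of the averages over its subtuples of length $D$. So Pólya's relaxation of order $d$ tests exactly these averages; see Powers & Reznick (2001) and Oliveira & Peres (2005).

**Lemma 2 (Bounded coefficients).** There is a list $\mathcal G$ of $O(n^2)$ vectors in $\{\pm1\}^n$ with $\mathbb E_g\,gg^T=I$ and the following property. Every $a$ with $|a|\le1$ equals $\mathbb E_g[c(g)g]$ for some coefficients $|c(g)|\le\sqrt3$.

**Proof.** Take a list whose coordinates are uniform and four-wise independent (Alon et al. 1986). Then $\mathbb E_g(g^Tx)^2=|x|^2$ and $\mathbb E_g(g^Tx)^4\le3|x|^4$. Hölder's inequality gives $\sqrt3\,\mathbb E_g|g^Tx|\ge|x|$. The left side is the support function of the set of representable vectors. ∎

This is the dual form of Khintchine's inequality. Such expansions are known as Kashin representations (Lyubarskii & Vershynin 2010).

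**Lemma 3 (Isotropic family).** There is a list of fewer than $8n^2$ orthogonal matrices $U_k$ that contains $I$, is invariant under negation and transposition, and satisfies

$$
\mathbb E_k\,U_k^TZU_k=\tfrac1n\operatorname{tr}(Z)\,I\quad\text{for all }Z\in\mathbb R^{n\times n}. \tag{2}
$$

**Proof.** Take a Sylvester–Hadamard matrix whose order lies in $[n,2n)$. From the first $n$ entries of each row, form a diagonal matrix $\Sigma$. With $S$ the cyclic shift, list all $\pm\Sigma S^m$ and $\pm(\Sigma S^m)^T$ for $0\le m<n$. Averaging over $\Sigma$ removes the off-diagonal entries, and averaging over $m$ equalizes the diagonal. ∎

## 3 Problem Statement

Consider the system

$$
x^+=\mathcal A(\xi)x+\mathcal B(\xi)u+\mathcal E(\xi)w,\qquad x\in\mathbb R^n,\quad n\ge2. \tag{3}
$$

The parameter $\xi\in\Xi$ is measured and varies arbitrarily. We have $\mathcal A(\xi)=\sum_k\xi_kA^k$, and likewise for $\mathcal B$, $\mathcal E$ and for $\mathcal P$, $\mathcal K$ below. The constraints are $H_xx+H_uu\le\mathbf 1$. The disturbance satisfies $-\mathbf 1\le Gw\le\mathbf 1$, where $G$ has full column rank. The candidate set and the PDCL are

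$$
\mathcal S(\xi)=\{x:-\mathbf 1\le\mathcal P(\xi)W^{-1}x\le\mathbf 1\},\qquad u=\mathcal K(\xi)x, \tag{4}
$$

with $P^k\in\mathbb R^{n_p\times n}$. Put $A_K^{k,l}=A^k+B^kK^l$, so that the closed-loop matrix is $\mathcal A_K(\xi)=\langle A_K\rangle_\xi$.

The conditions of Gupta et al. (2023) use the linearized product

$$
\mathbf P^{k,l}(\bar\Lambda,\Lambda)=\mathsf{He}\big((P^k)^T\bar\Lambda P_0^l\big)-(P_0^k)^T\bar\Lambda\Lambda^{-1}\bar\Lambda P_0^l .
$$

At order $d\le\infty$, they require the following for all $i,j,k$ and all averages of that order:

$$
\begin{bmatrix}\mathsf{He}(W^TY_i)-Y_i^TX_iY_i&*\\ \phi_ie_i^TP^k&\phi_i\end{bmatrix}\succ0,\qquad 
\phi_i>\operatorname{tr}\Lambda_i+\operatorname{tr}\Gamma_i, \tag{5a}
$$

$$
\begin{bmatrix}\langle\mathbf P(\bar\Lambda_i,\Lambda_i)\rangle&*&*&*\\0&G^T\Gamma_iG&*&*\\ \langle A_K\rangle W&\langle E\rangle&\mathsf{He}\langle V_i\rangle&*\\0&0&\langle V_i\rangle&X_i\end{bmatrix}\succ0, \tag{5b}
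$$

$$
\begin{bmatrix}2-\operatorname{tr}\Pi_j&e_j^T(H_x+H_u\langle K\rangle)W\\ *&\langle\mathbf P(\bar\Pi_j,\Pi_j)\rangle\end{bmatrix}\succeq0. \tag{5c}
$$

The multipliers $\Lambda_i,\Gamma_i,\Pi_j\in\mathbb D_+$ are constant, and $\phi_i,X_i,V_i^k$ are auxiliary variables. The *linearization data* are $Y_i$, $P_0^k$ and $\bar\Lambda_i,\bar\Pi_j\in\mathbb D_+$. Order $\infty$ gives the pointwise conditions of their Lemma 3, and order $0$ gives the LMIs that they solve.

Their second stage changes variables and makes the scalar inequality in (5a) non-strict. This does not affect feasibility, since $\phi_i$ can be increased slightly. We omit their optional performance LMIs, which can only restrict feasibility further.

We distinguish three *types* of solution:

- *Free:* the linearization data are arbitrary.
- *Exact:* $P_0^k=P^k$, $\bar\Lambda_i=\Lambda_i$ and $\bar\Pi_j=\Pi_j$. Every fixed point of successive linearization is of this type.
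- *Fixed:* the solution is exact and $P^k$ does not depend on $k$. This is the first stage of their algorithm.

For each type, take the infimum of all $\gamma>0$ such that (5) is feasible, *for some* $n_p$, for the plant $(\mathcal A/\gamma,\mathcal B/\gamma)$ with $\mathcal E=0$. Denote these rates by $\sigma_d^{\rm free}\le\sigma_d^{\rm ex}\le\sigma_d^{\rm fix}$. Our benchmark is the quadratic rate over the same controllers,

$$
\rho_q=\inf\{\gamma>0:\ \exists\,\mathcal K,\ Q\succ0\ \text{ with }\ \mathcal A_K(\xi)^TQ\mathcal A_K(\xi)\preceq\gamma^2Q\ \ \forall\xi\in\Xi\}. \tag{6}
$$

**Problem 1.** Decide whether (5) can be feasible for a plant that is not quadratically stabilizable, that is, one with $\rho_q\ge1$.

**Problem 2.** For plants with a constant input matrix and $\rho_q>0$, find the supremum of $\sigma_d/\rho_q$ for each type, in terms of $n$ and $d$. Determine how the pointwise value changes when the input matrix is scheduled.

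## 4 Necessary and Sufficient Conditions for Feasibility

### 4.1 Reduced conditions

We first eliminate the auxiliary variables. Write $p_i^k=(P^k)^Te_i$.

**Definition 1.** A *certificate of rate $\gamma$ and order $d$* consists of matrices $K^k,P^k,P_0^k,Q_i$, matrices $T_i\in\mathbb D_+$ and multipliers $\Lambda_i=\operatorname{diag}_j(\lambda_{ij})\succeq0$ such that

$$
Q_i\succeq p_i^k(p_i^k)^T,\qquad \operatorname{tr}\Lambda_i\le\gamma^2,\qquad 
\langle\Omega_i\rangle\succ\langle A_K\rangle^TQ_i\langle A_K\rangle \tag{7}
$$

for all $i,k$ and all averages of order $d$. Here

$$
\Omega_i^{k,l}=(P^k)^T\Lambda_iP^l-(\Delta_i^k)^T\Lambda_i\Delta_i^l,\qquad \Delta_i^k=P^k-T_iP_0^k. \tag{8}
$$

Every certificate is of free type. It is exact if $P_0^k=P^k$ and $T_i=I$. It is fixed if, in addition, $P^k$ does not depend on $k$.

By Lemma 1 and the convexity of $A\mapsto A^TQ_iA$, a certificate remains valid at every higher order.

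**Lemma 4.** For each type and order:

i. A solution of (5a)–(5b), for any $\mathcal E$, gives a certificate of rate less than one with the same controller.

ii. A certificate of rate less than one gives a solution of (5) for all sufficiently small $\mathcal E$.

Consequently, each $\sigma_d$ is the infimum of the rates of the corresponding certificates.

**Proof.** *i.* Condition (5b) gives $X_i\succ0$. Completing the square in (5a) gives

$$
W^TX_i^{-1}W\succeq\mathsf{He}(W^TY_i)-Y_i^TX_iY_i\succ\phi_ip_i^k(p_i^k)^T,
$$

so $W$ is invertible. Delete the second block row and column of (5b). Schur complements and the inequality $\mathsf{He}(V)-V^TX_i^{-1}V\preceq X_i$ yield

$$
\langle\mathbf P(\bar\Lambda_i,\Lambda_i)\rangle\succ W^T\langle A_K\rangle^TX_i^{-1}\langle A_K\rangle W .
$$

With $T_i=\Lambda_i^{-1}\bar\Lambda_i$, the left side equals $\langle\Omega_i\rangle$, because the averages are symmetric in $(k,l)$. Now set $Q_i=(\phi_iX_i)^{-1}$, and replace $P^k,P_0^k,\Lambda_i$ by $P^kW^{-1},P_0^kW^{-1},\Lambda_i/\phi_i$.

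*ii.* Add a small multiple of $I$ to each $\Lambda_i$ and $Q_i$. The first inequality in (7) becomes strict, the last is preserved, and the rate stays below one. For $\tau>0$, choose

$$
W=\tau I,\quad X_i=V_i^k=\tau^2Q_i^{-1},\quad Y_i=X_i^{-1}W,\quad\phi_i=1,
$$

$$
\bar\Lambda_i=\Lambda_iT_i,\quad\Pi_j=\Lambda_1,\quad\bar\Pi_j=\bar\Lambda_1 .
$$

Then (5a) holds for small $\Gamma_i$. Since $\langle\Omega_1\rangle\succ0$ uniformly, (5c) holds for small $\tau$. By Schur complements, (5b) holds for $\mathcal E=0$, and hence for small $\mathcal E$.

Finally, multiplying $(\mathcal A,\mathcal B)$ by $c$ and every $\Lambda_i$ by $c^2$ multiplies the rate of a certificate by $c$. This gives the last claim. ∎

### 4.2 A common quadratic Lyapunov function

At order $\infty$, the term subtracted in (8) has a positive semidefinite average. Hence $\sigma_\infty^{\rm free}=\sigma_\infty^{\rm ex}$, and we write $\sigma_\infty$ for both. For the same reason, every certificate satisfies, for all $\xi\in\Xi$,

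$$
\mathcal A_K(\xi)^TQ_i\mathcal A_K(\xi)\prec\mathcal P(\xi)^T\Lambda_i\mathcal P(\xi)\preceq\sum_k\xi_k(P^k)^T\Lambda_iP^k\preceq\sum_j\lambda_{ij}Q_j. \tag{9}
$$

The next theorem settles Problem 1. It uses the Perron weighting familiar from vector Lyapunov functions (Šiljak 1978).

**Theorem 1.** Every certificate of rate $\gamma$ yields $Q\succ0$ with $\mathcal A_K(\xi)^TQ\mathcal A_K(\xi)\prec\gamma^2Q$ on $\Xi$. Hence $\rho_q\le\sigma_\infty\le\sigma_d^{\rm free}$, and (5) is infeasible whenever $\rho_q\ge1$.

**Proof.** The nonnegative matrix $(\lambda_{ij})$ has row sums at most $\gamma^2$. It therefore has a nonzero left eigenvector $\pi\ge0$ with eigenvalue $\theta\in[0,\gamma^2]$. Put $Q=\sum_i\pi_iQ_i$. Summing (9) with weights $\pi_i$ gives $0\preceq\mathcal A_K^TQ\mathcal A_K\prec\theta Q$, which also forces $Q\succ0$. ∎

## 5 Construction of Feasible Solutions

We now build certificates from a quadratic Lyapunov function. In this section $T_i=I$, so (8) is the same linear function of the multiplier for every row. We give row $j$ a weight $\omega_j>0$, and call $\sum_j\lambda_{ij}\omega_j$ the *cost* of $\Lambda_i$.

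**Lemma 5.** Suppose that the first inequality in (7) holds, the last holds with $\succeq$, and each $\Lambda_i$ has cost at most $s\omega_i$. Suppose also that some multiplier $\Lambda_*$ gives $\Omega^{k,l}=I$. Then there are certificates of the same type with every rate above $\sqrt s$.

**Proof.** Add $\varepsilon\Lambda_*$ to each multiplier to obtain strictness. Divide row $j$ of $P^k$ and $P_0^k$ by $\sqrt{\omega_j}$, divide $Q_j$ by $\omega_j$, and replace $\lambda_{ij}$ by $\lambda_{ij}\omega_j/\omega_i$. Both matrix inequalities for row $i$ are divided by $\omega_i$, and the traces are at most $s+O(\varepsilon)$. ∎

**Theorem 2.** Let $\mathcal B$ be constant, let $d$ be finite, and put $D=d+2$. Then:

i. $\sigma_d^{\rm fix}\le n^{1/2}\rho_q$ and $\sigma_\infty\le n^{1/4}\rho_q$;

ii. $\sigma_d^{\rm free}\le\big(n^{1/4}+2(n/D)^{1/3}\big)\rho_q$;

iii. $\sigma_d^{\rm ex}\le\big(2n^{1/4}+5n^{1/2}/D\big)\rho_q$.

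The bounds in i use $n_p=n$ and $n_p=2n$, respectively. Those in ii and iii use $n_p=O(n^4)$, independently of $N_\xi$ and $d$.

The first bound in i is the usual comparison of the $2$- and $\infty$-norms, as in Blanco et al. (2010). The second pays for this comparison once every two steps, an idea also found in Ahmadi et al. (2014).

**Proof.** Take a feasible triple $(\gamma,\mathcal K,Q)$ in (6). After changing coordinates and scaling the plant, we may assume $Q=I$ and $\gamma=1$. The matrices $C^k=A^k+BK^k$ then satisfy $\|C^k\|\le1$, and $\langle A_K\rangle_{\mathbf k}=\frac1D\sum_aC^{k_a}$.

For a tuple $\mathbf k$, a state $x$ and a unit vector $v$, put

$$
y_a=v^TC^{k_a}x,\qquad\bar y=\tfrac1D\sum_ay_a,\qquad t=\tfrac1D\sum_ay_a^2\le|x|^2 .
$$

A row with $Q_i=vv^T$ needs $x^T\langle\Omega_i\rangle_{\mathbf k}x\ge\bar y^2$. A row with $Q_i\preceq I$ can always use $\Lambda_*$. For any real numbers $y_a$,

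$$
\frac1{D(D-1)}\sum_{a\ne b}y_ay_b=\frac{D\bar y^2-t}{D-1}. \tag{10}
$$

In particular, the multiplier entry $1-1/D$ on an exactly linearized row $(C^k)^Tv$ contributes $\bar y^2-t/D$. The task is to make up the deficit $t/D$ at low cost.

*i.* The rows $e_r$, with $Q_r=e_re_r^T$ and multiplier $\Lambda_*=I$, give the first bound.

For the second bound, keep these rows with weight $1$. Add the rows $(C^k)^Te_r$, each with matrix $Q_i=I$, weight $n/s$ and multiplier $\Lambda_*$, whose cost is $n$. Give row $e_r$ the multiplier $\Lambda_*/D$ plus the entry $1-1/D$ on row $(C^k)^Te_r$. Since $t\le|x|^2$, Lemma 5 gives exact certificates when

$$
s=\frac nD+\Big(1-\frac1D\Big)\frac ns. \tag{11}
$$

The positive root tends to $\sqrt n$ as $D\to\infty$, which proves i.

*ii and iii.* Fix $\alpha,\beta>0$ and put

$$
s=2n\alpha^2+\sqrt{n(1+6\beta^2)}. \tag{12}
$$

For $h\in\mathcal G$, let $v_h=h/\sqrt n$ and $a_h^k=(C^k)^Tv_h$. By Lemma 2, $a_h^k=\mathbb E_g[c_h^k(g)g]$ with $|c_h^k(g)|\le\sqrt3$. We use three groups of rows, indexed by $h,g\in\mathcal G$:

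| Row $p_i^k$ | $Q_i$ | Weight | Multiplier |
|---|---|---|---|
| $v_h$ | $v_hv_h^T$ | $1$ | $\Lambda_h$ |
| $a_h^k$ | $I$ | $n/s$ | $\Lambda_*$ |
| $\alpha g+\beta c_h^k(g)a_h^k$ | $2n\alpha^2v_gv_g^T+6\beta^2I$ | $2n\alpha^2+6\beta^2n/s$ | $2n\alpha^2\Lambda_g+6\beta^2\Lambda_*$ |

The multiplier $\Lambda_*$ has the entry $n/|\mathcal G|$ on each row of the first group. The multiplier $\Lambda_h$ has the entry $1-1/D$ on row $a_h^k$, and the entry $1/|\mathcal G|$ on each third-group row with index $h$. All other entries are zero. The first two groups are linearized exactly.

The first inequality in (7) follows from $(y+z)^2\le2y^2+2z^2$. The cost of $\Lambda_*$ is $n$. The cost of $\Lambda_h$ is at most $2n\alpha^2+(1+6\beta^2)n/s\le s$. In the third group, the matrix $Q_i$, the weight and the multiplier are the same combination of those in the first two groups. By linearity, it remains only to show that the third group contributes at least $t/D$ under $\Lambda_h$. Take $v=v_h$ in the definition of $y_a$.

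For ii, let the rows of $P_0^k$ in the third group be $\alpha g$. Then (8) cancels the term in $\beta^2$. Since $\mathbb E_g[c_h^{k_a}(g)\,g^Tx]=y_a$, the contribution is exactly

$$
\alpha^2|x|^2+2\alpha\beta t .
$$

Choose $\alpha=(D\sqrt n)^{-1/3}$ and $\beta=1/(2D\alpha)$. The deficit is covered, and (12) gives $s\le\sqrt n+4(n/D)^{2/3}$.

For iii, let $P_0^k=P^k$. The term in $\beta^2$ now remains. By (10), applied to the numbers $c_h^{k_a}(g)y_a$, the contribution is at least

$$
\alpha^2|x|^2+2\alpha\beta t-\frac{3\beta^2t}{D-1}.
$$

With $\beta=1/\sqrt3$ and $\alpha=\sqrt3/(D-1)$, this is at least $t/(D-1)$. Moreover, $s=\sqrt{3n}+6n/(D-1)^2$.

Lemma 5 and $D-1\ge D/2$ complete the proof. ∎

## 6 Worst-Case Plants

We next show that the bounds of Theorem 2 are sharp: exactly in i, and up to absolute constants in ii and iii.

Consider any certificate of rate $\gamma$. By (9), some $Q_j$ is nonzero. Scale $P^k$ and $P_0^k$ by a common factor, and every $Q_j$ by its square, so that $\max_j\|Q_j\|=1$. All rows then satisfy $|p_j^k|\le1$, so

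$$
\|\Lambda_j^{1/2}P^k\|_F^2\le\gamma^2\quad\text{for all }j,k. \tag{13}
$$

Throughout this section, fix an index $i$ and a unit vector $v$ with $Q_i\succeq vv^T$, and put $\Phi_k=\Lambda_i^{1/2}P^k$.

### 6.1 Constant input matrix

**Theorem 3.** For every $n\ge2$, there are plants with $\mathcal B=0$ and $\rho_q=1$ for which:

i. $\sigma_d^{\rm fix}\ge n^{1/2}$ for all $d\le\infty$, and $\sigma_\infty\ge n^{1/4}$;

ii. $\sigma_d^{\rm free}\ge\frac35(n/D)^{1/3}$ for all finite $d$;

iii. $\sigma_d^{\rm ex}\ge\sqrt{n-1}/(15D)$ for all finite $d$.

One plant with at most $8n^2$ vertices satisfies i and ii. The plant used for iii has exponentially many vertices.

**Proof.** For i and ii, take as vertices the matrices $U_k$ of Lemma 3 and the zero matrix, which receives the index $0$. Clearly $\rho_q=1$. The averages $\mathbb E_k$ exclude $k=0$. Put $x_k=U_k^Tv$, so that $\mathbb E_k\,x_kx_k^T=I/n$.

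*i.* Take the trace of the first inequality in (9) at an orthogonal vertex. With (13), this gives $\operatorname{tr}Q_j\le\gamma^2$ for every $j$. Hence $\widehat Q=\sum_j\lambda_{ij}Q_j$ has trace at most $\gamma^4$. Evaluating (9) at vertex $k$ on the vector $x_k$, and averaging, gives

$$
1\le\mathbb E_k|\Phi_kx_k|^2\le\mathbb E_k\,x_k^T\widehat Qx_k\le\gamma^4/n. \tag{14}
$$

Thus $\gamma\ge n^{1/4}$. For a fixed certificate, $\Phi_k$ does not depend on $k$. Then (13) gives $\mathbb E_k|\Phi_kx_k|^2\le\gamma^2/n$, so $\gamma\ge n^{1/2}$.

*ii.* Applied to the tuple $(k,\dots,k)$, condition (7) gives $|\Lambda_i^{1/2}\Delta_i^kx|\le|\Phi_kx|$, including for $k=0$. Therefore

$$
x^T\Omega_i^{k,0}x\le2|\Phi_kx||\Phi_0x|,\qquad x^T\Omega_i^{0,0}x\le|\Phi_0x|^2 .
$$

For the tuple $(k,0,\dots,0)$ we have $\langle A_K\rangle=U_k/D$, and a fraction $2/D$ of the pairs in (1) contain $k$. Hence

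$$
\frac1{D^2}\le\frac4D|\Phi_kx_k||\Phi_0x_k|+|\Phi_0x_k|^2 .
$$

By (13), $\mathbb E_k|\Phi_0x_k|^2\le\gamma^2/n$. Averaging, with (14) and the Cauchy–Schwarz inequality, gives

$$
1\le4D\gamma^3/n+D^2\gamma^2/n .
$$

Put $z=D\gamma^3/n$. The last term equals $z^2n/\gamma^4$, which is at most $z^2$ by (14). Thus $4z+z^2\ge1$, and $z\ge\sqrt5-2>(3/5)^3$.

*iii.* This part uses a martingale argument, given in Appendix A. ∎

Since $\sigma_\infty\le\sigma_d^{\rm free}\le\sigma_d^{\rm ex}$, Theorems 2 and 3 establish the first four rows of the table in Section 1.

**Remark 1.** The barrier $n^{1/4}$ comes from the constant multipliers alone. Suppose only that the S-procedure inequalities

$$
(P^k)^T\Lambda_jP^k\succeq U_k^Tp_j^l(p_j^l)^TU_k,\qquad\operatorname{tr}\Lambda_j\le\gamma^2,
$$

hold at the orthogonal vertices, with $\max_{j,l}|p_j^l|=1$. Let $U_1=I$. The matrices $Q_j=(P^1)^T\Lambda_jP^1$ dominate every $p_j^l(p_j^l)^T$ and have trace at most $\gamma^2$. Choosing $v=p_i^l$ of unit length gives (14) again. So neither removing $X_i$ nor allowing a non-affine $\mathcal P(\xi)$ would lower the barrier.

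### 6.2 Scheduled input matrix

When $\mathcal B$ is scheduled, the closed loop is quadratic in $\xi$, and affine facets can no longer follow it.

**Theorem 4.** Every plant satisfies $\sigma_\infty\le\sigma_\infty^{\rm fix}\le n^{1/2}\rho_q$. For each $\varepsilon\in(0,1]$, there is a plant with $n$ inputs and at most $16n^2$ vertices such that

$$
\rho_q\le1,\qquad\sigma_\infty\ge n^{1/2}(1-\varepsilon n/2).
$$

Hence the supremum of $\sigma_\infty/\rho_q$ over all plants with $n$ states and $\rho_q>0$ is $n^{1/2}$.

**Proof.** At order $\infty$, the first construction in Theorem 2 needs only $\|\mathcal A_K(\xi)\|\le1$. This gives the upper bound.

For the lower bound, split $\xi=(\zeta,\zeta')$ into two groups, each indexed by the list of Lemma 3. Put $\mathcal U(\zeta)=\sum_k\zeta_kU_k$ and

$$
\mathcal A(\xi)=-\tfrac4\varepsilon\,\mathcal U(\zeta'),\qquad\mathcal B(\xi)=I+\varepsilon\,\mathcal U(\zeta).
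$$

Every PDCL has the form $\mathcal K=\frac4\varepsilon\mathcal U(\zeta')+\sum_k\zeta_kZ_k+\sum_l\zeta_l'Z_l'$. Its closed loop is

$$
\mathcal A_K(\xi)=4\,\mathcal U(\zeta)\mathcal U(\zeta')+\mathcal B(\xi)\Big(\sum_k\zeta_kZ_k+\sum_l\zeta_l'Z_l'\Big).
$$

For $Z_k=Z_l'=0$, its norm is at most $4(\sum_k\zeta_k)(\sum_l\zeta_l')\le1$. Thus $\rho_q\le1$.

Now take any certificate of rate $\gamma$, with any controller. At vertex $l$ of the second group, the closed loop is $Z_l'$. Midway between that vertex and vertex $k$ of the first group, it is

$$
M_{kl}=U_kU_l+\tfrac12\big(I+\tfrac\varepsilon2U_k\big)(Z_k+Z_l').
$$

By Theorem 1, all these matrices have norm at most $\gamma$ in some induced norm $\|\cdot\|_Q$. If $U_k=I$ and $U_m=-U_l$, then

$$
M_{kl}-M_{km}=2U_l+\tfrac12(1+\tfrac\varepsilon2)(Z_l'-Z_m').
$$

So $\|U_l\|_Q\le2\gamma$ for all $l$. The list is invariant under transposition, and therefore $|\operatorname{tr}(Z_l'U_l^T)|\le2n\gamma^2$.

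Put $x_{kl}=U_l^TU_k^Tv$. When either index is averaged with the other held fixed, this vector has mean zero and second moment $I/n$. Using (2),

$$
\mathbb E_{k,l}\,v^TM_{kl}x_{kl}=1+\frac\varepsilon{4n}\mathbb E_l\operatorname{tr}(Z_l'U_l^T)\ge1-\frac{\varepsilon\gamma^2}2 .
$$

Write $\Phi_l'$ for the matrices $\Phi$ of the second group. By (9) and (13),

$$
\mathbb E_{k,l}(v^TM_{kl}x_{kl})^2\le\tfrac12\mathbb E_{k,l}\big(|\Phi_kx_{kl}|^2+|\Phi_l'x_{kl}|^2\big)\le\gamma^2/n .
$$

Hence $\gamma/\sqrt n\ge1-\varepsilon\gamma^2/2$. This gives the claim when $\gamma\le\sqrt n$, and the claim is immediate otherwise. ∎

### 6.3 Practical issues

#### 6.3.1 Successive linearization

Gupta et al. (2023) state that a solution stays feasible after the update $P_0^k\leftarrow P^k$, $\bar\Lambda_i\leftarrow\Lambda_i$. This is correct at order $\infty$. At a finite order, the term subtracted in (8) can have an indefinite average, so removing it can do harm.

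**Corollary 1.** For each finite $d$ and all sufficiently large $n$, there is a plant for which (5) is feasible at order $d$, but no solution of any complexity stays feasible after the update.

**Proof.** For large $n$, the plant of Theorem 3.iii has $\sigma_d^{\rm free}<\sigma_d^{\rm ex}$, by Theorem 2.ii. Scale it so that $\sigma_d^{\rm free}<1<\sigma_d^{\rm ex}$, and take $\mathcal E$ small. By Lemma 4, (5) is feasible, and a solution that survived the update would give an exact certificate of rate below one. ∎

For these plants the first stage is infeasible, so the corollary concerns the update rule started from other data. Keeping the old linearization data whenever the update invalidates the current solution restores recursive feasibility.

#### 6.3.2 Vertex-dependent multipliers

Let $\mathcal B$ be constant. Suppose that a bounded polytope $\{x:\|Px\|_\infty\le1\}$ is contracted by the factor $\gamma$ under every closed-loop vertex $C^k$. The classical Farkas condition gives $PC^k=H^kP$ with $\|H^k\|_\infty\le\gamma$ (Blanchini & Miani 2015). By the Cauchy–Schwarz inequality, the multipliers $\Lambda_i^k=\gamma\operatorname{diag}_j|H_{ij}^k|$ satisfy

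$$
P^T\Lambda_i^kP\succeq(C^k)^Tp_ip_i^TC^k,\qquad\operatorname{tr}\Lambda_i^k\le\gamma^2 .
$$

Vertex-dependent multipliers therefore remove the loss in rate.

Their sum over $k$ is a constant multiplier of trace at most $N_\xi\gamma^2$. Approximating an ellipsoid by polytopes then gives $\sigma_d^{\rm fix}\le\sqrt{N_\xi}\,\rho_q$. For a constant input matrix, a large loss thus needs many vertices as well as many states.

## 7 Examples

### 7.1 A planar rotation

The gaps already appear with two states and two vertices. Let

$$
\mathcal A(\xi)=r(\xi_1I+\xi_2J),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\mathcal B=0,\qquad r>0 .
$$

The unit disc and the unit square both contract by the factor $r$, and $\rho_q=r$. Since $vv^T+J^Tvv^TJ=I$ for every unit vector $v$, the proof of Theorem 3.i applies. Together with Theorem 2, it gives

$$
\sigma_d^{\rm fix}=2^{1/2}r,\qquad\sigma_\infty=2^{1/4}r .
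$$

For $n=D=2$, the positive root of (11) is $\varphi=(1+\sqrt5)/2$. For sufficiently small disturbances we obtain:

- The first-stage LMIs are feasible, for some complexity and linearization data, if and only if $r<2^{-1/2}\approx0.707$.
- The order-zero conditions for PD sets are feasible with $n_p=4$ whenever $r<\varphi^{-1/2}\approx0.786$.
- No complexity, order or linearization point works when $r\ge2^{-1/4}\approx0.841$.

At $r=0.75$, the two-stage algorithm cannot start, although its second stage has solutions. Theorem 2.i supplies one. Up to scale, its set is

$$
\mathcal S(\xi)=\big\{x:\ \|x\|_\infty\le1,\ \ \sqrt{\varphi/2}\,\|(\xi_1I+\xi_2J)x\|_\infty\le1\big\}.
$$

The two parameter-dependent rows are geometrically redundant, so this set is the unit square. Their only role is to let constant multipliers certify it.

### 7.2 An update that loses feasibility

Let $N_\xi=2$, $\mathcal A=0$ and $\mathcal B=0$. Take $\Lambda_i=\lambda I$ with $\lambda=1/(4n)$, together with $T_i=I$, $Q_i=9I$ and

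$$
P_0^1=P_0^2=\begin{bmatrix}I\\I\end{bmatrix},\qquad P^1=\begin{bmatrix}3I\\-I\end{bmatrix},\qquad P^2=\begin{bmatrix}-I\\3I\end{bmatrix}.
$$

Then $\Omega_i^{k,l}=2\lambda I$ for all $k,l$, so this is an order-zero certificate of rate $2^{-1/2}$. After the update $P_0^k\leftarrow P^k$, we have $\Omega_i^{1,2}=-6\lambda I$, and (7) fails. Thus a feasible point can be lost even when the initial linearization is parameter independent.

## 8 Conclusion

The constant-multiplier conditions for PD-RCI sets are never feasible beyond quadratic stabilizability. For a constant input matrix, parameter dependence reduces their worst-case loss from $n^{1/2}$ to $n^{1/4}$. At any fixed Pólya order, the loss grows as $n^{1/3}$ with the best linearization point, and as $n^{1/2}$ with linearization at the solution. With a scheduled input matrix, affine parameter dependence gives no worst-case improvement in the pointwise conditions.

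The finite-order results are sharp only up to absolute constants. It remains open whether Theorem 3.iii holds with polynomially many vertices, and how much volume the conditions lose when they are feasible.

## Appendix A: Lower bound for exact linearization

We prove Theorem 3.iii. A finite Pólya order limits the angle between the vectors $\Lambda_i^{1/2}\mathcal P(\xi)x$ at two parameter values. If $\gamma$ were too small, this limit would force a bounded martingale to grow geometrically.

**The plant.** Let $\delta=1/20$, and let $\mathcal N$ be a finite $\delta$-net of the unit sphere in $\mathbb R^n$. Take $\mathcal B=0$ and the vertices $ba^T$ with $a,b\in\mathcal N$. These have norm one and include orthogonal projections, so $\rho_q=1$.

Consider an exact certificate of order $d$ and rate $\gamma$, normalized as in Section 6. Choose $b\in\mathcal N$ within $\delta$ of $v$, so that $b^TQ_ib\ge(1-\delta)^2$.

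For a unit vector $a$, let $\hat a$ be a nearest net point, with ties broken in a fixed order. Let $\Phi_a$ be the matrix $\Phi_k$ of the vertex $b\hat a^T$. By (13), $\|\Phi_a\|_F\le\gamma$. For a finitely supported distribution $\mu$ on the sphere, put $\Phi_\mu=\mathbb E_\mu\Phi_a$.

**Two inequalities.** Let $|x|=1$. Applying (9) at the mixture of vertices defined by $\mu$ gives

$$
|\Phi_\mu x|\ge(1-\delta)\big(|\mathbb E_\mu a^Tx|-\delta\big). \tag{A.1}
$$

Next, let $2m$ be the even number in $\{D,D+1\}$. The certificate is valid for tuples of length $2m$. Draw $m$ entries from $\mu$ and $m$ entries from a second distribution $\nu$, all independently. The certificate is exact, so taking the expectation of $x^T\langle\Omega_i\rangle x\ge0$ gives

$$
m(m-1)\big(|\Phi_\mu x|^2+|\Phi_\nu x|^2\big)+2m^2(\Phi_\mu x)^T\Phi_\nu x\ge0 .
$$

Rearranging, and using $2m-1\le D$,

$$
|\Phi_\mu x-\Phi_\nu x|\le\sqrt D\,|\Phi_\mu x+\Phi_\nu x|. \tag{A.2}
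$$

**A martingale.** Put $\eta=\gamma/\sqrt{n-1}$ and suppose, for contradiction, that $\eta\le1/(15D)$. Define

$$
q=1+\frac1{4D},\qquad c_j=\frac{q^{-j/2}}{\sqrt{8D}}\quad(1\le j\le n-1),\qquad c_0=\Big(1-\sum_{j\ge1}c_j^2\Big)^{1/2}.
$$

Summing the geometric series shows that $c_0\ge1/\sqrt2$.

Let $z_0,\dots,z_{n-1}$ be the columns of a uniformly random orthogonal matrix $O$. Let $\epsilon_1,\dots,\epsilon_{n-1}$ be uniform signs, independent of each other and of $O$, and let $\epsilon_0=1$. Set

$$
a=\sum_jc_j\epsilon_jz_j,\qquad\psi=\Phi_aa,\qquad r_j=\Phi_a(z_j-c_j\epsilon_ja).
$$

Then $|a|=1$, $|\psi|\le\gamma$, and

$$
\Phi_az_j=c_j\epsilon_j\psi+r_j. \tag{A.3}
$$

Given $a$ and the signs, the vector $z_j-c_j\epsilon_ja$ is uniform on a sphere of radius at most one in $a^\perp$. Hence

$$
\mathbb E|r_j|^2\le\gamma^2/(n-1)=\eta^2 .
$$

Let $\mathcal F_j$ be generated by $O,\epsilon_1,\dots,\epsilon_j$. Put $\psi_j=\mathbb E[\psi\mid\mathcal F_j]$ and $f_j=(\mathbb E|\psi_j|^2)^{1/2}$.

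**The initial value.** Apply (A.1) with $x=z_0$ and with $\mu$ the law of $a$ given $O$. Here $\mathbb E_\mu a^Tz_0=c_0$. Taking $L^2$ norms and using (A.3) gives $c_0f_0+\eta\ge(1-\delta)(c_0-\delta)$. Since $\eta\le1/30$,

$$
f_0\ge(1-\delta)(1-\sqrt2\,\delta)-\sqrt2/30>4/5 .
$$

**The increments.** For $j\ge1$, apply (A.2) with $x=z_j$, and with $\mu,\nu$ the laws of $a$ given $\mathcal F_{j-1}$ and $\epsilon_j=\pm1$. By (A.3),

$$
\tfrac12(\Phi_\mu-\Phi_\nu)z_j=c_j\psi_{j-1}+\mathbb E[\epsilon_jr_j\mid\mathcal F_{j-1}],
$$

$$
\tfrac12(\Phi_\mu+\Phi_\nu)z_j=c_j\,\mathbb E[\epsilon_j\psi\mid\mathcal F_{j-1}]+\mathbb E[r_j\mid\mathcal F_{j-1}].
$$

Moreover, $\psi_j-\psi_{j-1}=\epsilon_j\mathbb E[\epsilon_j\psi\mid\mathcal F_{j-1}]$. By orthogonality of martingale increments, this vector has $L^2$ norm $(f_j^2-f_{j-1}^2)^{1/2}$. Taking $L^2$ norms in (A.2) therefore gives

$$
c_jf_{j-1}-\eta\le\sqrt D\big(c_j(f_j^2-f_{j-1}^2)^{1/2}+\eta\big),
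$$

and hence

$$
(f_j^2-f_{j-1}^2)^{1/2}\ge\frac{f_{j-1}}{\sqrt D}-\frac{2\eta}{c_j}. \tag{A.4}
$$

**The contradiction.** We claim that $f_j\ge\frac45q^{j/2}$ for all $j$. This holds for $j=0$. If it holds for $j-1$, then $\sqrt{8q}\le3$ gives

$$
\frac{2\eta}{c_j}\le\frac{2\,q^{(j-1)/2}}{5\sqrt D}\le\frac{f_{j-1}}{2\sqrt D}.
$$

So (A.4) yields $f_j^2\ge qf_{j-1}^2$, which proves the claim. By Bernoulli's inequality,

$$
(n-1)\eta^2=\gamma^2\ge f_{n-1}^2\ge\frac{16}{25}q^{n-1}\ge\frac{4(n-1)}{25D}.
$$

Thus $\eta\ge2/(5\sqrt D)$, contradicting $\eta\le1/(15D)$. Therefore $\gamma>\sqrt{n-1}/(15D)$. ∎

## References

Ahmadi, A. A., Jungers, R. M., Parrilo, P. A. & Roozbehani, M. (2014), 'Joint spectral radius and path-complete graph Lyapunov functions', *SIAM Journal on Control and Optimization* 52(1), 687–717.

Alon, N., Babai, L. & Itai, A. (1986), 'A fast and simple randomized parallel algorithm for the maximal independent set problem', *Journal of Algorithms* 7(4), 567–583.

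Ando, T. & Shih, M.-H. (1998), 'Simultaneous contractibility', *SIAM Journal on Matrix Analysis and Applications* 19(2), 487–498.

Blanchini, F. & Miani, S. (2015), *Set-Theoretic Methods in Control*, Birkhäuser.

Blanco, T. B., Cannon, M. & De Moor, B. (2010), 'On efficient computation of low-complexity controlled invariant sets for uncertain linear systems', *International Journal of Control* 83(7), 1339–1346.

Blondel, V. D., Nesterov, Y. & Theys, J. (2005), 'On the accuracy of the ellipsoid norm approximation of the joint spectral radius', *Linear Algebra and its Applications* 394, 91–107.

Gupta, A., Köroğlu, H. & Falcone, P. (2021), 'Computation of robust control invariant sets with predefined complexity for uncertain systems', *International Journal of Robust and Nonlinear Control* 31(5), 1674–1688.

Gupta, A., Mejari, M., Falcone, P. & Piga, D. (2023), 'Computation of parameter dependent robust invariant sets for LPV models with guaranteed performance', *Automatica* 151, 110920. arXiv:2009.09778.

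Liu, C., Tahir, F. & Jaimoukha, I. M. (2019), 'Full-complexity polytopic robust control invariant sets for uncertain linear discrete-time systems', *International Journal of Robust and Nonlinear Control* 29(11), 3587–3605.

Lyubarskii, Y. & Vershynin, R. (2010), 'Uncertainty principles and vector quantization', *IEEE Transactions on Information Theory* 56(7), 3491–3501.

Mejari, M., Gupta, A. & Piga, D. (2023), 'Data-driven computation of robust invariant sets and gain-scheduled controllers for linear parameter-varying systems', arXiv:2309.01814.

Mulagaleti, S. K., Mejari, M. & Bemporad, A. (2023), 'Parameter-dependent robust control invariant sets for LPV systems with bounded parameter-variation rate', arXiv:2309.02384.

Oliveira, R. C. L. F. & Peres, P. L. D. (2005), 'Stability of polytopes of matrices via affine parameter-dependent Lyapunov functions: Asymptotically exact LMI conditions', *Linear Algebra and its Applications* 405, 209–228.

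Powers, V. & Reznick, B. (2001), 'A new bound for Pólya's theorem with applications to polynomials positive on polyhedra', *Journal of Pure and Applied Algebra* 164, 221–229.

Šiljak, D. D. (1978), *Large-Scale Dynamic Systems: Stability and Structure*, North-Holland.
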